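\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OLR}{\overline{\mathbb{R}}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}_Y(0)}
\newcommand{\vp}{\varphi}
\newcommand{\vw}{\varphi_{w^*}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Int}{\operatorname{int}}

\begin{document}

\title{A short proof of the Minty variational principle for weak minimality in set optimization}
\author{Claude}
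\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crespi, Rocca and Schrage proved, under a list of regularity assumptions, that a solution of a scalarized Minty variational inequality is a weak minimizer of a set-valued function. We derive their theorem from the definitions in a few lines. The proof uses only properness and radial pseudoconcavity of the scalarizations, so the assumptions of continuity, compactness, star-shapedness and pseudoconvexity can all be removed. We also give short proofs of the convex version, of the application to vector optimization and of the necessary condition of Stampacchia type for scalarized weak minimizers.
\end{abstract}

\section{Introduction}

Two kinds of variational inequality are attached to a scalar minimization problem. The one named after Stampacchia \cite{Stampacchia} involves the derivative of the objective at the candidate solution. The one named after Minty \cite{Minty} involves the derivatives at all other points, taken in the direction of the candidate. The fact that the second inequality is sufficient for optimality is known as the Minty variational principle; see \cite{CGR04} for a version with Dini derivatives.

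For vector objectives the principle was studied by Giannessi \cite{Giannessi}, then for differentiable pseudoconvex functions in \cite{YYT} and for nondifferentiable ones in \cite{CGR08}. The new difficulty is that the linear functional for which the inequality holds may change from point to point.

In set optimization, one way around this difficulty is to allow only finitely many functionals, see \cite[Section 6]{CHS} and \cite[Proposition 3.19(d)]{Wreath}. The main theorem of Crespi, Rocca and Schrage \cite[Theorem 3.1]{CRS} allows a whole base of the dual cone. Their proof has three stages. First, each scalarization is shown to decrease strictly on an initial part of a segment. This rests on the structure of lower semicontinuous pseudoconvex functions, obtained in \cite{CHS} from Diewert's mean value theorem \cite{Diewert} (compare also \cite{Ivanov}). Next, weak$^*$ compactness and a joint semicontinuity lemma give an initial part common to all scalarizations. Finally, pseudoconcavity is applied at a point of this common part. We know of no other proof. The later account \cite[Proposition 3.19(f)]{Wreath} quotes the convex version, still with compactness and continuity assumptions.

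We observe that the first two stages can be omitted. Applied at the far end of the segment, pseudoconcavity turns the Minty inequality at a point $x$ into the minimality condition at the same point $x$, with the same functional. Different functionals never have to be compared. The scalar implication used here is just the definition of pseudoconcavity. It mirrors the classical argument, going back to Mangasarian \cite{Mangasarian}, that the first-order condition is sufficient for a pseudoconvex function; for vector variational inequalities with pseudolinear objectives see \cite{Yang}. What we add is that this implication already yields the whole of \cite[Theorem 3.1]{CRS}, with four of its assumptions removed.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} opens with the main theorem, whose complete proof consists of Lemma \ref{lem:strict} and the paragraph following Theorem \ref{thm:main}. The rest of that section treats the companion results of \cite{CRS}, and Section \ref{sec:concl} combines them. All statement numbers from \cite{CHS,CRS,CS,Wreath}, and all comments on these papers, refer to their arXiv versions.

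\section{Preliminaries}\label{sec:prelim}

The setting is that of \cite{CRS}. The spaces $X$ and $Y$ are locally convex and Hausdorff, $\Pow(Y)$ is the power set of $Y$, and $\U$ is a base of open, convex, balanced neighborhoods of $0\in Y$. We fix a closed convex cone $C\subsetneq Y$ with $\Int C\neq\emptyset$ and a weak$^*$ compact base $W^*$ of its positive dual cone. In particular, each $w^*\in W^*$ is a nonzero continuous linear functional that is nonnegative on $C$. Subsets of $Y$ are compared by
\[
A<B\ \Leftrightarrow\ B\subseteq A+\Int C,
\qquad
A\ll B\ \Leftrightarrow\ \exists U\in\U:\ B+U\subseteq A+C.
\]

For $F:X\to\Pow(Y)$ let $\dom F=\{x\in X\mid F(x)\neq\emptyset\}$. The \emph{scalarizations} of $F$ are the functions
\[
\vw:X\to\OLR,\qquad \vw(x)=\inf\{w^*(y)\mid y\in F(x)\}\qquad(w^*\in W^*),
\]
written $\vp^{\vartriangle}_{F,w^*}$ in \cite{CRS}. They equal $+\infty$ exactly outside $\dom F$. Hence, if $\dom F\neq\emptyset$, then $\vw$ is \emph{proper} precisely when it is real-valued on $\dom F$.

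\begin{definition}[{\cite[Definition 2.6]{CRS}}]\label{def:min}
For $x_0\in\dom F$ consider the conditions
\begin{align}
&\forall x\in X:\quad F(x)\nless F(x_0),\tag{w-l-Min}\label{wl}\\
&\forall x\in X\ \exists w^*\in W^*:\quad \vw(x_0)\le\vw(x)\neq-\infty,\tag{w-sc-Min}\label{wsc}\\
&\forall x\in X:\quad F(x)\not\ll F(x_0).\tag{w-Min}\label{w}
\end{align}
The point $x_0$ is a \emph{weak-l}, \emph{scalarized weak} or \emph{weak minimizer}, respectively, if the corresponding condition holds or if $F(x_0)+C=Y$.
\end{definition}

The following elementary fact is known, compare \cite[Proposition 2.11]{CS}.

\begin{lemma}\label{lem:strict}
If $\vw(x)$ and $\vw(x')$ are real and $F(x)\ll F(x')$, then $\vw(x)<\vw(x')$.
\end{lemma}

\begin{proof}
Let $F(x')+U\subseteq F(x)+C$. As $w^*\neq0$, some $u\in U$ has $w^*(u)<0$. As $w^*\geq 0$ on $C$, we get $\vw(x)\le\vw(x')+w^*(u)<\vw(x')$.
\end{proof}

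The \emph{lower Dini derivative} of an extended real-valued function $\vp$ is
\[
\vp^\downarrow(x,u)=\liminf_{h\downarrow0}\frac1h\inf\{\rho\in\R\mid \vp(x+hu)\le\vp(x)+\rho\}.
\]
It is positively homogeneous in $u$. It is the usual lower limit of difference quotients when $\vp(x)\in\R$, and it equals $-\infty$ when $\vp(x)=+\infty$.

\begin{definition}[{\cite[Definition 2.10]{CRS}}]\label{def:pseudo}
A function $f:\R\to\OLR$ is
\begin{itemize}
\item \emph{pseudoconcave} if $f(a)>f(b)$ implies $f^\downarrow(b,a-b)>0$;
\item \emph{pseudoconvex} if $f(a)<f(b)$ implies $f^\downarrow(b,a-b)<0$;
\item \emph{semistrictly quasiconvex} if $f(a)<f(b)$ implies $f(s)<f(b)$ for all $s$ strictly between $a$ and $b$.
\end{itemize}
We require these implications only when $f(a),f(b)<+\infty$, which can only weaken our hypotheses.
\end{definition}

Given $x_0,x\in X$, we write $x_t=x_0+t(x-x_0)$. For $\vp:X\to\OLR$ let $\vp_{x_0,x}(t)=\vp(x_t)$ if $0\le t\le1$, and $\vp_{x_0,x}(t)=+\infty$ otherwise. We say that $\vp$ has a property \emph{radially at $x_0$} if $\vp_{x_0,x}$ has it for every $x\in X$. A set is \emph{star shaped at $x_0$} if, together with $x$, it contains $x_t$ for all $t\in[0,1]$.

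\section{Main results}\label{sec:main}

\subsection{Minty variational principle}

The scalarized Minty inequality for $x_0\in\dom F$ reads
\begin{equation}\tag{mvi}\label{mvi}
\forall x\in X\ \exists w^*\in W^*:\quad \vw^\downarrow(x,x_0-x)\le0.
\end{equation}
By \cite[Theorem 3.1]{CRS}, it implies that $x_0$ is a weak minimizer, provided that $F$ is radially upper Hausdorff continuous at $x_0$, $\dom F$ is star shaped at $x_0$, $F(x_0)$ is compact, and all scalarizations are proper, radially pseudoconvex and radially pseudoconcave at $x_0$. The next theorem contains that statement.

\begin{theorem}\label{thm:main}
Let $F:X\to\Pow(Y)$ and $x_0\in\dom F$. Suppose that every $\vw$, $w^*\in W^*$, is proper and radially pseudoconcave at $x_0$. Then \eqref{mvi} implies \eqref{wsc} and \eqref{w}. In particular, if \eqref{mvi} holds, then $x_0$ is a weak minimizer of $F$.
\end{theorem}

\begin{proof}
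Both conditions hold trivially at points $x$ with $F(x)=\emptyset$. Let $x\in\dom F$, take $w^*$ as provided by \eqref{mvi} for this $x$, and put $f=(\vw)_{x_0,x}$. By properness, $f(0)=\vw(x_0)$ and $f(1)=\vw(x)$ are real. Since $x_{1-h}=x+h(x_0-x)$,
\[
f^\downarrow(1,-1)=\vw^\downarrow(x,x_0-x)\le0.
\]
Pseudoconcavity with $a=0$ and $b=1$ therefore excludes $f(0)>f(1)$. Thus $\vw(x_0)\le\vw(x)$, and $F(x)\not\ll F(x_0)$ by Lemma \ref{lem:strict}.
\end{proof}

\begin{remark}\label{rem:notions}
We recall two links between the notions of minimality, see \cite[Proposition 2.2]{CRS} and \cite[Proposition 2.11]{CS}.

(a) If $F(x_0)$ is compact, then \eqref{w} implies \eqref{wl}. Indeed, if the compact set $F(x_0)$ lies in the open set $F(x)+\Int C$, then so does $F(x_0)+U$ for some $U\in\U$. So for compact $F(x_0)$, Theorem \ref{thm:main} yields all three kinds of minimality, as asserted in \cite[Remark 3.2]{CRS}.

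(b) If all sets $F(x)+C$ are convex, then \eqref{wl} implies \eqref{wsc}. Indeed, for $x\in\dom F$ some $y_0\in F(x_0)$ lies outside the open convex set $F(x)+\Int C$. A functional separating the two is bounded below on $\Int C$, so after scaling it is some $w^*\in W^*$. It satisfies $\vw(x_0)\le w^*(y_0)\le\vw(x)$.
\end{remark}

Convex functions need not be pseudoconcave, and in \cite{CRS} the convex case is obtained by repeating the proof of the main theorem. This case also has a short proof. As in \cite{CRS}, we test \eqref{mvi} at a point near $x_0$, but we choose the point before any functional is selected. No compactness is needed, and continuity is used only at $x_0$ itself, in the form
\begin{equation}\label{eq:cont}
\begin{gathered}
\forall x\in\dom F\ \ \forall V\in\U\ \ \exists t\in(0,1)\ \ \forall s\in[0,t]:\\
F(x_s)\subseteq F(x_0)+C+V.
\end{gathered}
\end{equation}
This follows from radial upper Hausdorff continuity, which asks for the analogous inclusion, without $C$, around every point of every segment issuing from $x_0$.

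\begin{proposition}\label{prop:convex}
Let $\dom F$ be star shaped at $x_0\in\dom F$ and let \eqref{eq:cont} hold. Suppose that each $\vw$ is proper and that, radially at $x_0$, it is either convex or both pseudoconvex and pseudoconcave. The alternative may depend on $w^*$. Then \eqref{mvi} implies \eqref{w}.
\end{proposition}

\begin{proof}
Suppose $F(x_0)+U\subseteq F(x)+C$ for some $x\in X$ and $U\in\U$. Then $x\in\dom F$. Choose $V\in\U$ with $V+V\subseteq U$, and then $t$ as in \eqref{eq:cont}. For $s\in[0,t]$ we obtain $F(x_s)+V\subseteq F(x)+C$, so $F(x)\ll F(x_s)$. Now take $w^*$ as provided by \eqref{mvi} for the point $x_t$. The function $f=(\vw)_{x_0,x}$ is real on $[0,1]$, and by the choice of $w^*$ and Lemma \ref{lem:strict},
\[
f^\downarrow(t,-1)\le0,\qquad f(1)<f(s)\quad\text{for all } s\in[0,t].
\]
If $f$ is convex, then $f^\downarrow(t,-1)\ge (f(t)-f(1))/(1-t)>0$, a contradiction.

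In the other case, pseudoconvexity gives $f^\downarrow(s,1)<0$ for all $s\in[0,t]$. Taking $s=0$, we find $r\in(0,t)$ with $f(r)<f(0)$. Taking $s=r$, we get $f(t)\le f(r)$ from pseudoconcavity. Hence $f(t)<f(0)$, and pseudoconcavity gives the same contradiction $f^\downarrow(t,-1)>0$.
\end{proof}

Suppose that $F$ is compact-valued and $C$-convex, that is, $\lambda F(x)+(1-\lambda)F(x')\subseteq F(\lambda x+(1-\lambda)x')+C$ for all $x,x'\in X$ and $\lambda\in[0,1]$. Then $\dom F$ and the sets $F(x)+C$ are convex, and the scalarizations are proper and convex. Thus Proposition \ref{prop:convex} and Remark \ref{rem:notions} contain \cite[Corollary 3.3]{CRS}. The application to vector optimization \cite[Corollary 3.4]{CRS} follows as well.

\begin{corollary}
Let $S\subseteq X$, $x_0\in S$ and $\psi:S\to Y$. Put $F(x)=\{\psi(x)\}$ for $x\in S$ and $F(x)=\emptyset$ otherwise. If $F$ satisfies \eqref{mvi} and the assumptions of Theorem \ref{thm:main} or of Proposition \ref{prop:convex}, then $x_0$ is weakly efficient: no $x\in S$ has $\psi(x)\in\psi(x_0)-\Int C$.
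\end{corollary}

\begin{proof}
For $x\in S$, the relation $F(x)\ll F(x_0)$ means $\psi(x_0)-\psi(x)\in\Int C$.
\end{proof}

Pseudoconcavity cannot be dropped from \cite[Theorem 3.1]{CRS}, even if all its other assumptions are kept. Like \cite[Example 3.14]{Wreath}, which concerns minimizers rather than weak minimizers, our example has a kink whose position depends on the functional.

\begin{example}\label{ex:sharp}
Let $X=\R$ and $x_0=0$. Let $Y$ be the Banach space of continuous functions on $[0,1]$, let $C$ be the cone of nonnegative functions, and let $W^*$ be the set of Borel probability measures. Put $g(u)=u^2$ for $u\le0$ and $g(u)=-u$ for $u\ge0$. For $x\in[0,1]$ let $F(x)$ consist of the single function $r\mapsto g(x-r)$, and let $F(x)=\emptyset$ otherwise. Then $F$ is single-valued and continuous on a closed convex domain.

The function $g$ is strictly decreasing and locally Lipschitz, and its right derivative is negative everywhere. So each $\vp_\mu(x)=\int g(x-r)\,d\mu(r)$, $\mu\in W^*$, is strictly decreasing on $[0,1]$, and by dominated convergence its right derivative is negative on $[0,1)$. Hence $\vp_\mu$ is proper and radially pseudoconvex at $0$.

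For $x\in[0,1]$, the Dirac measure $\mu=\delta_x$ gives $\vp_\mu^\downarrow(x,-x)=\lim_{h\downarrow0}(hx)^2/h=0$. For all other $x$ the derivative is $-\infty$. Thus \eqref{mvi} holds. However, $g(-r)-g(1-r)=r^2-r+1\ge\frac34$ on $[0,1]$, so $F(1)\ll F(0)$ and $0$ is not a weak minimizer.
\end{example}

\subsection{Stampacchia variational principle}

The necessary condition considered in \cite{CRS} is
\begin{equation}\tag{svi}\label{svi}
\forall x\in\dom F\ \exists w^*\in W^*:\quad \vw^\downarrow(x_0,x-x_0)\ge0.
\end{equation}
Here we do use compactness of $W^*$. We recast the net argument of \cite[Theorem 3.5]{CRS} as a covering argument, which needs no lower semicontinuity along rays.

\begin{theorem}\label{thm:stamp}
Let $F(x_0)$ be nonempty and compact, and let every $\vw$ be radially semistrictly quasiconvex at $x_0$. Then \eqref{wsc} implies \eqref{svi}.
\end{theorem}

\begin{proof}
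Choose $e\in\Int C$ and $U\in\U$ with $e+U\subseteq C$, and let $M=\max_{w^*\in W^*}w^*(e)$. Then $w^*\ge-M$ on $U$ for all $w^*\in W^*$. For each $\varepsilon>0$ there is a finite set $E\subseteq F(x_0)$ with $F(x_0)\subseteq E+\varepsilon U$, whence $0\le\min_{y\in E}w^*(y)-\vw(x_0)\le\varepsilon M$. So $w^*\mapsto\vw(x_0)$ is weak$^*$ continuous on $W^*$, being a uniform limit of continuous functions.

Suppose that \eqref{svi} fails at $x$. Then the sets
\[
G_t=\{w^*\in W^*\mid\vw(x_t)<\vw(x_0)\},\qquad 0<t\le1,
\]
cover $W^*$. Each $G_t$ is open in $W^*$, because it is the union over $y\in F(x_t)$ of the sets $\{w^*\in W^*\mid w^*(y)<\vw(x_0)\}$. Semistrict quasiconvexity gives $G_t\subseteq G_s$ for $0<s<t$. By compactness, $G_t=W^*$ for some $t$, and so \eqref{wsc} fails at $x_t$.
\end{proof}

\begin{remark}
The statement of \cite[Theorem 3.5]{CRS} speaks of weak minimizers, while its proof uses \eqref{wsc}. By Remark \ref{rem:notions} this is harmless when all sets $F(x)+C$ are convex, for instance in vector optimization. In general, \eqref{w} is not enough. Take $X=\R$, $Y=\R^2$, $C=\R^2_+$, $x_0=0$ and $W^*$ the unit simplex. Let $F(x)=\{(-2x,x),(x,-2x)\}$ for $x\ge0$ and $F(x)=\emptyset$ for $x<0$. No element of any $F(x)$ has two negative coordinates, so \eqref{w} holds. But each scalarization is linear on $[0,\infty)$ with slope at most $-\frac12$, so \eqref{svi} fails.
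\end{remark}

\section{Conclusion}\label{sec:concl}

The Minty principle of \cite{CRS} is a pointwise consequence of pseudoconcavity. Continuity enters when pseudoconcavity is replaced by convexity. Compactness enters only in the necessary condition and in the comparison of the notions of minimality. Combining the results recovers the equivalences in \cite[Corollary 4.3]{CRS}.

\begin{corollary}
Let $F(x_0)$ be nonempty and compact, let all sets $F(x)+C$ be convex, and let \eqref{eq:cont} hold. If all scalarizations are proper and radially convex at $x_0$, then \eqref{svi}, \eqref{mvi} and the three conditions of Definition \ref{def:min} are equivalent.
\end{corollary}

\begin{proof}
For $x\in\dom F$, convexity gives
\[
\vw^\downarrow(x_0,x-x_0)\le\vw(x)-\vw(x_0)\le-\vw^\downarrow(x,x_0-x).
\]
For $x\notin\dom F$ the inequality in \eqref{mvi} is automatic. Hence \eqref{svi} implies \eqref{mvi}. Radial convexity makes $\dom F$ star shaped at $x_0$, so \eqref{mvi} implies \eqref{w} by Proposition \ref{prop:convex}. Remark \ref{rem:notions} then gives \eqref{wl} and \eqref{wsc} in turn. Finally, proper convex functions are semistrictly quasiconvex, so \eqref{wsc} implies \eqref{svi} by Theorem \ref{thm:stamp}.
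\end{proof}

\end{document}
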